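# Every $m$-th Lyapunov Exponent: The Exact Limit of Sparse State Correction and Its Attainment by Windowed 4D-Var

Claude

*Autonomous unpublished manuscript*

## Abstract

An imperfect reduced-order model (ROM) can be kept close to a chaotic trajectory by correcting its state from a few sensors. We determine how sparse these measurements may be, jointly in space and time. Suppose that the one-step model defect, the measurement error and the initial error have size $\delta$, and that $m$ sensors are read every $\Delta\propto\log(1/\delta)$ steps. We prove that, until it saturates, the smallest achievable forecast error is

$$\delta^{1+o(1)}e^{\Lambda_m\Delta},\qquad \Lambda_m=\lambda_1^++\lambda_{m+1}^++\lambda_{2m+1}^++\cdots,$$

where $\lambda_1\ge\lambda_2\ge\cdots$ are the Lyapunov exponents. The law holds for smooth ergodic systems in finite or infinite dimension, without uniform hyperbolicity or an observability hypothesis. It applies to almost every fixed sensor placement if the positive exponents are distinct, and to randomly relocated sensors for any spectrum. Windowed 4D-Var with the fixed ROM attains it using a bounded number of linear least-squares solves per cycle. For Sinai–Ruelle–Bowen (SRB) statistics, a Bayesian estimator with the exact model cannot improve the exponent.

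## 1. Introduction

Kasyap, Mathur and Kalur [1] ask whether a learned ROM can remain in service after its free forecast has failed. They keep an Operator Inference model [2] fixed and correct its state by windowed 4D-Var, with one sensor per reduced coordinate. Their analysis gives a sufficient condition for the reduced gradient to be a descent direction. It does not determine the accuracy of the corrected forecast, the number of sensors required or the window length. The observation frequency and the window are chosen by a parameter sweep.

Rigorous accuracy results for data assimilation typically assume that observations are frequent and that the unobserved part of the error contracts [3, 4]. Sanz-Alonso and Waniorek [5] and Li and Sanz-Alonso [6] extend such results to learned surrogates. These are sufficient conditions, and they do not describe what happens when each reading leaves unstable directions unobserved.

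A second line of work relates assimilation to the Lyapunov spectrum. Errors concentrate in the unstable–neutral subspace [7, 8], and ensemble filters can track uniformly hyperbolic systems [9]. Chen, Carrassi and Lucarini [10] bound the linear Kalman error using $\lambda_1$ and the number of non-negative exponents. They also point out the difficulty of obtaining a direct relation with the spectrum. Law et al. [11] find numerically that fewer adaptive observations than positive exponents can suffice. Data-rate theorems [12] involve the sum of the positive exponents, but they count encoded bits rather than sensors.

We obtain a direct relation for the nonlinear problem. To our knowledge, the exponent $\Lambda_m$ has not been identified before. There are four contributions.

1. We determine the worst-case uncertainty at every time in a window, for regular or irregular reading times, up to a factor $\delta^{o(1)}$ (Theorem 1).
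2. We show that reduced-order 4D-Var attains this accuracy with an identity background covariance and $\lceil p/m\rceil$ readings per window, where $p$ is the number of positive exponents (Theorem 2).
3. We prove the matching lower bound for a typical trajectory with Gaussian noise (Theorem 3).
4. We deduce that the critical observation interval for a tolerance $\tau$ is $\log(\tau/\delta)/\Lambda_m$ (Corollary 2).

Several ingredients come from elsewhere. The worst-case criterion is that of optimal recovery, as used for ROMs in [13]. Pinning different modes at different times is the polychotomy idea of de Hoog and Mattheij [14]. Finding the leading term of a determinant by optimal assignment is standard in min-plus perturbation theory [15]. The algorithm is a form of incremental 4D-Var [16] that iterates on whole trajectories, as in [17, 18].

Section 2 fixes the setting. Section 3 gives the algorithm, the exact error law and an example. Section 4 proves optimality of the algorithm and derives the assimilation parameters. Section 5 discusses limitations.

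## 2. Problem Setting and Methodological Background

### 2.1 Full-Order Model and Lyapunov Spectrum

The full-order model is $x_{k+1}=\mathcal M(x_k)$ on a real separable Hilbert space $X$. The true trajectory $(x_k)_{k\in\mathbb Z}$ is stationary and ergodic, and lies in a compact set $K$. Write $A_k=D\mathcal M(x_k)$ and $A_{k,l}=A_{k-1}\cdots A_l$.

Under Assumption 1 below, the multiplicative ergodic theorem [19, Theorem 2.10 and Lemma 2.12] gives exponents $\lambda_1\ge\lambda_2\ge\cdots$, listed with multiplicity. The number $p$ of positive exponents is finite. Almost surely there is a stationary splitting $X=E_k\oplus F_k$ into closed subspaces with the following properties.

- We have $\dim E_k=p$, $A_kE_k=E_{k+1}$ and $A_kF_k\subset F_{k+1}$.
- The space $E_k$ is a direct sum of invariant Oseledets spaces. On the one with exponent $\lambda$, all singular values of $A_{k,0}$ are $e^{\lambda k+o(k)}$.
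- Every vector in $F_0$ has growth rate at most $\lambda_{p+1}$.
- The projections of these splittings at time $k$ have norm at most $e^{o(k)}$.

If no finite exponent follows $\lambda_p$, set $\lambda_{p+1}=-1$. We write $\lambda^+=\max(\lambda,0)$, with $\lambda_i^+=0$ for $i>p$. Except in Theorem 3, one may instead let $p$ count the non-negative exponents, which ensures $\lambda_{p+1}<0$.

Choose a basis $b_1(0),\dots,b_p(0)$ of $E_0$ made of orthonormal bases of the Oseledets spaces, in order. Put

$$b_i(k)=e^{-\lambda_ik}A_{k,0}b_i(0),\qquad\text{so that}\qquad A_kb_i(k)=e^{\lambda_i}b_i(k+1).$$

The *coordinates* of a vector at time $k$ are those of its $E_k$-component in this basis.

### 2.2 Reduced-Order Model

The ROM consists of an isometry $\Phi:\mathbb R^r\to X$ and a $C^1$ map $\widehat{\mathcal M}$ on $\mathbb R^r$. A POD basis with a polynomial Operator Inference model is one example. Its lift is $g=\Phi\circ\widehat{\mathcal M}\circ\Phi^\top$. We study the limit $\delta\to0$ of the model defect and put $L=\log(1/\delta)$. The ROM and its rank may depend on $\delta$, but they are never changed during assimilation.

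### 2.3 Readings and Worst-Case Uncertainty

Fix $N$ and consider integer times $0=t_0<t_1<\dots<t_N<t_{N+1}=T$. Each ratio $(t_{j+1}-t_j)/L$ is assumed to have a finite positive limit. At times $t_1,\dots,t_N$ we receive noisy readings $y_j$ of $C_jx_{t_j}$. The $m$ rows of $C_j$ are bounded linear functionals, called sensors.

A sequence $x'_0,\dots,x'_T$ is *compatible* with the truth if

$$\|x'_0-x_0\|\le\delta,\qquad \|x'_{k+1}-\mathcal M(x'_k)\|\le\delta,\qquad \|C_j(x'_{t_j}-x_{t_j})\|\le\delta\quad(1\le j\le N).$$

Let $\mathcal E_k$ be the supremum of $\|x'_k-x_k\|$ over all compatible sequences. These sequences are not required to stay near the truth. Each could have produced the same data as the truth, so no method can guarantee an error below $\mathcal E_k/2$.

Let $\nu(i)=\#\{1\le j\le N:t_j>i\}$ count the readings still to come at time $i$. Define

$$G(k)=\sum_{i=0}^{k-1}\lambda^+_{1+m\nu(i)}.\tag{1}$$

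Each future reading thus moves the growth rate $m$ places down the spectrum. Put $q=\lceil p/m\rceil$. For equal spacing $\Delta$ and $N\ge q-1$, we have $G(T)=\Lambda_m\Delta$.

## 3. Proposed Approach: Windowed 4D-Var over $\lceil p/m\rceil$ Readings

### 3.1 Mathematical Formulation

Suppose readings arrive every $\Delta$ steps. Consider a window with $N$ readings, a current reduced trajectory $z$ and a background $z^b$. Counting time from the start of the window, one *outer loop* replaces $z$ by the minimizer $z^+$ of

$$\beta^2\|z_0^+-z^b\|^2+\sum_{j=1}^N\|y_j-C_j\Phi z^+_{j\Delta}\|^2\tag{2}$$

subject to

$$z^+_{k+1}=\widehat{\mathcal M}(z_k)+D\widehat{\mathcal M}(z_k)(z_k^+-z_k).\tag{3}$$

This is a linear least-squares problem in $r$ unknowns. The next loop linearizes about $z^+$ itself, without re-integrating the nonlinear model.

**Algorithm 1.** Fix $\chi\ge0$ and an integer $I$. Project the initial estimate with $\Phi^\top$ and run the ROM to time $\Delta$. At each time $j\Delta$, $j\ge1$:

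1. Set $N=\min(j,q)$ and use the window $[(j-N)\Delta,j\Delta]$.
2. Let $z^b$ be the current trajectory at the start of the window. Set $\beta=1$ if $N<q$, and $\beta=e^{-\chi\Delta}$ if $N=q$.
3. Perform $I$ outer loops, starting from the current trajectory.
4. Run the ROM from the corrected state at $j\Delta$ to time $(j+1)\Delta$.

### 3.2 Exact Error Bounds and Their Mechanism

#### 3.2.1 Structural Assumptions

Call a probability law $\pi$ on sensors *diffuse* if, almost surely, $\pi\{c:c(v)=0\}=0$ for every nonzero $v\in E_0$. Nondegenerate Gaussian laws are diffuse. So is evaluation at a uniformly random point of a connected domain, provided that point values are bounded functionals and $E_0$ consists of real-analytic scalar fields.

1. **Smooth dynamics.** The derivative $D\mathcal M$ is $L_M$-Lipschitz within distance $2r_0$ of $K$, and is a compact operator at points of $K$. Also $\lambda_1>0$.

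2. **Generic sensors.** One of the following holds.
   - **(a) Fixed sensors.** We have $C_j=C$ and $\lambda_1>\dots>\lambda_p$. Almost surely, every square minor of the $m\times p$ matrix $[Cb_1(0),\dots,Cb_p(0)]$ is nonzero.
   - **(b) Relocated sensors.** All rows of all $C_j$ are independent draws from a diffuse law, independent of the truth.

3. **One-step ROM fidelity** (needed only for Algorithm 1). For some fixed $\alpha>0$, all $x\in K$ and all $\|w\|\le r_0$,
$$\|g(x)-\mathcal M(x)\|\le\delta,\qquad \|Dg(x+w)-D\mathcal M(x)\|\le\delta^\alpha+L_M\|w\|.$$

By compactness, projections of $\mathcal M$ of sufficiently high rank satisfy Assumption 3.

**Proposition 1 (Almost every placement is generic).** *Suppose $\lambda_1>\dots>\lambda_p$. If the rows of $C$ are drawn once, independently, from a diffuse law, then almost every draw satisfies Assumption 2(a).*

*Proof.* Fix the trajectory and use induction on the size of the minor. Expansion along its last row writes it as $c(v)$, where $v\in E_0$ depends only on the other rows. The coordinates of $v$ are smaller minors up to sign, so $v\ne0$ almost surely. Hence $c(v)\ne0$ almost surely. Fubini's theorem completes the proof. ∎

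#### 3.2.2 Regular Windows

A *list* is a sequence of $\ell\le p$ distinct scalar readings $(c_a,s_a)$, ordered so that $s_1\ge\dots\ge s_\ell$. Here $s_a\in\{t_1,\dots,t_{N+1}\}$ and $c_a$ is one of the sensors at that time. Sensors at $T=t_{N+1}$ serve only as test functionals. The empty list is allowed.

**Lemma 1 (Regular windows).** *There is a deterministic $Q=e^{o(L)}$, with $Q\ge L^2$, such that the following hold with probability tending to one.*

*(R1) The sensors, the vectors $b_i(k)$ and the coordinate functionals have norm at most $Q$ for $0\le k\le T$. Moreover, $\|A_{k,l}|_{F_l}\|\le Qe^{\lambda_{p+1}(k-l)}$ for $0\le l\le k\le T$.*

*(R2) For every list, the determinant $D_\ell=\det[c_a(A_{s_a,0}b_i(0))]_{a,i\le\ell}$ satisfies*

$$|D_\ell|\ge Q^{-1}\exp\Big(\sum_{a\le\ell}\lambda_as_a\Big).$$

*Proof.* The number of lists is bounded. It therefore suffices to prove each bound with a random constant that is $e^{o(L)}$ in probability.

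The first part of (R1) follows from Section 2.1. For the second, assume $F_0\neq\{0\}$, fix $\varepsilon>0$ and put

$$H_l=\sup_{n\ge0}e^{-(\lambda_{p+1}+\varepsilon)n}\|A_{l+n,l}|_{F_l}\|.$$

This stationary sequence is finite by the uniform boundedness principle, and $1\le H_l\le\mathrm{const}\cdot H_{l+1}$. The increments of $\log H_l$ are thus bounded below. By Birkhoff's theorem, $l^{-1}\log H_l$ has an almost sure limit, and stationarity forces that limit to be zero. Since $T=O(L)$ and $\varepsilon$ is arbitrary, (R1) follows.

For (R2), the entries of the determinant are $e^{\lambda_is_a}c_a(b_i(s_a))$.

In case (a), group the rows by time and expand over permutations $\kappa$. The permutations that preserve each group contribute $\exp(\sum_a\lambda_as_a)$ times a product of minors, one for each time. After its vectors $b_i$ are normalized, each such minor has an almost surely nonzero modulus whose law does not depend on time. The product therefore has modulus $e^{o(L)}$ in probability.

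Any other permutation has indices with $s_a>s_{a'}$ and $\kappa(a)>\kappa(a')$. Exchanging these two values raises $\sum_a\lambda_{\kappa(a)}s_a$ by at least a positive constant times $L$. That sum never exceeds $\sum_a\lambda_as_a$, so all these terms are negligible.

In case (b), use induction on $\ell$, with $D_0=1$. Expansion along the last row gives $D_\ell=c_\ell(v)$, where $v\in E_{s_\ell}$ is independent of $c_\ell$. The $\ell$-th coordinate of $v$ is $e^{\lambda_\ell s_\ell}D_{\ell-1}$, so $\|v\|\ge e^{\lambda_\ell s_\ell-o(L)}|D_{\ell-1}|$. By stationarity,

$$\mathbb P\big(|c_\ell(v)|\le t\|v\|\big)\le\mathbb E\sup_{u\in E_0,\ \|u\|=1}\pi\{|c(u)|\le t\}.$$

The supremum tends to zero with $t$. Otherwise, compactness of the unit sphere and the reverse Fatou lemma would give a unit vector $u$ with $\pi\{c(u)=0\}>0$. Dominated convergence completes the induction. ∎

We call a window satisfying (R1) and (R2) *regular*. From now on $\delta$ is small, and $U\lesssim V$ means $U\le Q^cV$ for a constant $c$ independent of $\delta$. Every such factor is $\delta^{-o(1)}$.

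#### 3.2.3 Stability in a Growing Weight

Fix a list and an interval $[k_0,k_1]\subset[0,T]$ containing its times. Let $\ell(k)=\#\{a:s_a>k\}$. A positive sequence $\omega_k$ is an *admissible weight* if

$$\lambda_{\ell(k)+1}\le\sigma_k:=\log\frac{\omega_{k+1}}{\omega_k}\le\lambda_{\ell(k)},\qquad\text{with }\lambda_0:=\lambda_1.\tag{4}$$

Put $\|w\|_\omega=\max_k\|w_k\|/\omega_k$. Let $\Pi$ be the projection that deletes coordinates $1,\dots,\ell$ at time $k_0$. Define

$$\mathcal Lw=\Big((w_{k+1}-A_kw_k)_k,\ \ (c_a(w_{s_a}))_a,\ \ \Pi w_{k_0}\Big).$$

We measure these data in the maximum norm, after dividing the three kinds of entry by $\omega_k$, $\omega_{s_a}$ and $\omega_{k_0}$ respectively.

**Lemma 2 (Multipoint stability).** *On a regular window, for every list and admissible weight, $\mathcal L$ is bijective and $\|\mathcal L^{-1}\|\lesssim1$.*

*Proof.* For $i\le\ell$, we have $\ell(k)\ge i$ exactly when $k<s_i$. By (4), $\sigma_k\le\lambda_i$ before $s_i$ and $\sigma_k\ge\lambda_i$ from $s_i$ onward. Hence $e^{\lambda_ik}/\omega_k$ does not increase as $k$ moves away from $s_i$ in either direction. For $\ell<i\le p+1$, it does not increase forward in time.

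Given data, first solve the forced recursion alone. Integrate each coordinate $i\le\ell$ outward from the value zero at $s_i$. Integrate the other coordinates and the $F$-component forward from their prescribed values at $k_0$. By the monotonicity above, (R1) and $T\le Q$, this solution has weighted norm $\lesssim$ the norm of the data.

The homogeneous solutions with $\Pi w_{k_0}=0$ are spanned by

$$h_i(k)=\omega_{s_i}e^{\lambda_i(k-s_i)}b_i(k),\qquad i\le\ell,$$

and $\|h_i\|_\omega\le Q$. Their weighted readings form the matrix $O_{ai}=c_a(h_i(s_a))/\omega_{s_a}$, whose entries are at most $Q^2$ in modulus. The weights cancel in its determinant, so (R2) gives

$$|\det O|=e^{-\sum_i\lambda_is_i}|D_\ell|\ge Q^{-1}.$$

By Cramer's rule, $\|O^{-1}\|\lesssim1$. A unique combination of the $h_i$ therefore corrects the readings, and it obeys the required bound. ∎

Fix $c_0\geq 1$ such that $\|\mathcal L^{-1}\|\le Q^{c_0}/2$ in all these cases.

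**Corollary 1 (Perturbed stability).** *In the setting of Lemma 2:*

*(i) If $\|w_{k+1}-A_kw_k\|\le\zeta\omega_k+Q^{-c_0}\|w_k\|$ for $k_0\le k<k_1$, then*

$$\|w\|_\omega\lesssim\zeta+\frac{\|w_{k_0}\|}{\omega_{k_0}}+\max_a\frac{|c_a(w_{s_a})|}{\omega_{s_a}}.\tag{5}$$

*(ii) Lemma 2 remains true if each $A_k$ in the definition of $\mathcal L$ is replaced by $B_k$, where $\|B_k-A_k\|\le Q^{-c_0}$.*

*(iii) Suppose $\mathcal N(0)=0$ and $\mathcal N$ is $Q^{-c_0}$-Lipschitz on the ball $\|w\|_\omega\le R$. Then $\mathcal L+\mathcal N$ is injective on that ball, and its image contains the ball of radius $Q^{-c_0}R$.*

*Proof.* For (i), apply $\mathcal L^{-1}$ and absorb the term $\|w\|_\omega/2$. For (ii), use a Neumann series. For (iii), the map $w\mapsto\mathcal L^{-1}(d-\mathcal N(w))$ is a contraction, and it preserves the ball when $\|d\|\le Q^{-c_0}R$. ∎

We use two particular lists.

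- The *standard list* consists of the latest $\min(Nm,p)$ scalar readings at $t_1,\dots,t_N$.
- The *extended list* consists of one sensor at $T$, followed by the latest $\min(Nm,p-1)$ scalar readings at $t_1,\dots,t_N$.

For $k<T$ they have $\ell(k)=\min(m\nu(k),p)$ and $\ell(k)=\min(m\nu(k)+1,p)$ respectively.

The weight $\omega=e^G$ is admissible for both lists. If $m\nu(k)<p$, its slope $\lambda_{m\nu(k)+1}$ is the lower endpoint in (4) for the standard list and the upper endpoint for the extended list. Otherwise its slope is $0\in[\lambda_{p+1},\lambda_p]$. This common weight is the reason the upper and lower bounds will agree.

If a scalar reading at $t_j$, $j\le N$, is omitted from either list, then $m\nu(i)\ge p$ for all $i<t_j$. Hence

$$G(t_j)=0\quad\text{at every omitted reading.}\tag{6}$$

#### 3.2.4 Master Bound

The largest exponent reached by any initial part of the schedule is

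$$\Gamma=\max_{0\le n\le N}\ \sum_{j=0}^n\lambda^+_{1+jm}\,(t_{n+1-j}-t_{n-j}).$$

For equal spacing, $\Gamma=G(T)\le\Lambda_m\Delta$.

**Theorem 1 (Exact uncertainty).** *Let Assumptions 1 and 2 hold. On regular windows, and hence with probability tending to one, the following are true.*

*(i) If $\limsup\Gamma/L<1$, then*

$$\delta e^{G(k)}\lesssim\mathcal E_k\lesssim\delta e^{G(k)}\qquad\text{for all }0\le k\le T.$$

*(ii) With no condition on $\Gamma$, there is a compatible exact trajectory $x'$ of $\mathcal M$ with $\|x'_T-x_T\|\gtrsim\min(1,\delta e^{G(T)})$.*

*Proof.* Let $n_k(w)=\mathcal M(x_k+w)-x_{k+1}-A_kw$. For small $w$ we have $\|Dn_k(w)\|\le L_M\|w\|$, and $n_k(0)=0$.

*Upper bound in (i).* Let $w=x'-x$ for a compatible sequence $x'$. Suppose there is a first time $T'$ at which $\|w_{T'}\|>Q^{-c_0-1}$. For $k<T'$,

$$\|w_{k+1}-A_kw_k\|\le\delta+Q^{-c_0}\|w_k\|.$$

Apply (5) on $[0,T']$, using the standard list and the weight (1) of the schedule formed by the readings before $T'$. This weight lies between $1$ and $e^\Gamma$. We obtain $\|w_{T'}\|\lesssim\delta e^\Gamma$, which is at most a positive power of $\delta$. This contradicts the choice of $T'$.

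The displayed inequality therefore holds throughout the window. Now (5), with $\omega=e^G$, gives $\|w\|_\omega\lesssim\delta$.

*Proof of (ii).* Use the extended list, the weight $\omega=e^G$, and

$$R=Q^{-c_0-2}\min(\delta,e^{-G(T)}),\qquad \mathcal N(w)=\big((-n_k(w_k))_k,\,0,\,0\big).$$

Corollary 1(iii) applies. Prescribe all data to be zero except $c_1(w_T)=Q^{-c_0}R\,\omega_T$. The solution has $\|w\|_\omega\le R$, and $x'=x+w$ is an exact trajectory.

The listed readings of $x'$ before $T$ equal those of the truth. By (6), the omitted readings differ by at most $QR$ each. Also $\|w_0\|\le R$. Thus $x'$ is compatible, and $\|w_T\|\gtrsim R\,\omega_T$, as claimed.

*Lower bound in (i).* Here $R\gtrsim\delta$. If $m\nu(k)<p$, the sequence $w$ just constructed has zero readings at all $t_j>k$, $j\le N$. Apply (5) on $[k,T]$ with these readings as the list. It gives

$$\delta\lesssim\|w_T\|/\omega_T\lesssim\|w_k\|/\omega_k.$$

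If $m\nu(k)\ge p$, then $G(k)=0$. In that case, displacing the single state $x_k$ by $\delta/Q^2$ gives a compatible sequence. ∎

**Remark 1 (Beyond the linear regime).** Once the error exceeds $\sqrt\delta$, the quadratic remainder can exceed the noise, so it cannot be treated as an additional model defect. It is nevertheless small relative to the growing weight. This is why the law persists for errors as large as any positive power of $\delta$.

### 3.3 Illustrative Example: A Polynomial System with Three Instabilities

Let $\mathcal M(u,v,w)=(T_5(u),T_3(v),T_2(w))$ on $[-1,1]^3$, where $T_d(\cos\theta)=\cos d\theta$. The product of arcsine laws is invariant and mixing. The exponents are $\log5$, $\log3$ and $\log2$, and the Oseledets directions are the coordinate axes.

By Theorem 1, the forecast uncertainty before saturation is, up to a factor $\delta^{o(1)}$:

| Generic fixed sensors | $\Lambda_m$ | Forecast uncertainty |
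|---|---|---|
| $m=1$ | $\lambda_1+\lambda_2+\lambda_3$ | $\delta\,30^\Delta$ |
| $m=2$ | $\lambda_1+\lambda_3$ | $\delta\,10^\Delta$ |
| $m\ge3$ | $\lambda_1$ | $\delta\,5^\Delta$ |

For $m=2$, an error first grows by $2^\Delta$ in the slowest direction. At the next reading it is masked by errors of comparable size in the two faster directions. The fastest of these then grows by $5^\Delta$.

Dividing the total expansion between two sensors would suggest the factor $(\sqrt{30})^\Delta$, so entropy counting does not give the law.

Genericity cannot be dropped. The special sensors $u$ and $v+w$ split the problem into two independent parts. Theorem 1 applied to each part gives the smaller uncertainty $\delta\,6^\Delta$.

## 4. Results

### 4.1 Reduced-Order 4D-Var Attains the Limit

Let $\Delta/L$ have a finite positive limit. Call cycle $j$ of Algorithm 1 *regular* if Lemma 1 holds for the $q+1$ observation intervals that follow the start of its window. By stationarity, the same $Q$ serves for every cycle. Each cycle is regular with the same probability, which tends to one.

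**Theorem 2 (Optimal correction with a fixed ROM).** *Let Assumptions 1–3 hold, and let the initial and measurement errors be at most $L\delta$. Suppose that $0\le\chi\le-\lambda_{p+1}$, $0<\gamma\le\alpha$ and*

$$(\Lambda_m+\chi)\Delta\le(1-3\gamma)L.$$

*Run Algorithm 1 with $I=\lceil2/\gamma\rceil$. For any fixed number of cycles, with probability tending to one, the forecast issued at each time $j\Delta$ satisfies*

$$\|\Phi z_k-x_k\|\lesssim\delta\exp\big((\Lambda_m-\lambda_1)\Delta+\lambda_1(k-j\Delta)\big),\qquad j\Delta\le k\le(j+1)\Delta.\tag{7}$$

*If $\chi>0$, then (7) holds, with a factor independent of $j$, for every cycle before the first irregular one.*

*Proof.* Write $G_N$ for the function (1) with $N$ equally spaced readings. Consider a regular cycle with $N$ readings, count time from the start of its window, and put $w=\Phi z-x$. Assume that the incoming trajectory satisfies

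$$\|w_k\|\le\eta\,e^{G_{N-1}(k)}\quad(0\le k\le N\Delta),\qquad\delta\le\eta\le\delta^{1-\gamma}.\tag{8}$$

We show that the cycle passes on the same type of bound, with $\eta$ replaced by $\eta^+\lesssim\delta+\beta\eta$.

*Step 1: the weight.* Use the standard list and $\omega=e^{G_N}$. If $N=q$, then $G_N=0$ on $[0,\Delta]$, and on that interval we replace the weight by $e^{\chi(\Delta-k)}$. It remains admissible because $-\chi\in[\lambda_{p+1},\lambda_p]$. In all cases $\omega\ge1$ and $\omega_0=1/\beta$, and $\omega=1$ at omitted readings.

Let $\Omega=\max_{k\le N\Delta}\omega_k$, so that $\Omega\le e^{\chi\Delta+G_N(N\Delta)}$. The difference $G_{N-1}-G_N$ is nondecreasing on $[0,N\Delta]$. Hence (8) gives

$$\|w\|_\omega\,\Omega\le\eta\,e^{\chi\Delta+G_{N-1}(N\Delta)}\le\delta^{2\gamma}.\tag{9}$$

Likewise $\eta\Omega\le\delta^{2\gamma}$.

*Step 2: one outer loop.* Suppose the current iterate satisfies $\|w\|_\omega\Omega\le\delta^\gamma$. Put $B_k=Dg(\Phi z_k)$ and $\vartheta=(1+L_M)\delta^\gamma$. Assumption 3 gives $\|B_k-A_k\|\le\vartheta$. By (3), the new error satisfies

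$$w^+_{k+1}=B_kw_k^++\xi_k,\qquad \xi_k=g(x_k+w_k)-x_{k+1}-B_kw_k,$$

and $\|\xi_k\|\le\delta+2\vartheta\|w_k\|$. Set $\zeta=\delta+\beta\eta+2\vartheta\|w\|_\omega$.

By Corollary 1(ii), the same recursion has a solution $v$ with zero listed readings and $\|v\|_\omega\lesssim\zeta$. Since $B_k=\Phi D\widehat{\mathcal M}(z_k)\Phi^\top$, the sequence $\Phi^\top(x_k+v_k)$ satisfies (3). Moreover, $x_k+v_k$ lies in the range of $\Phi$ for $k\ge1$.

The cost (2) of this sequence is $\lesssim\zeta^2$. Indeed, its background term is at most $\beta^2(\eta+\|v_0\|)^2$, and $v$ has nonzero readings only where $\omega=1$.

The minimizer has no greater cost, so

$$\beta\|w_0^+\|+\max_j\|C_jw^+_{j\Delta}\|\lesssim\zeta.$$

Estimate (5) now gives $\|w^+\|_\omega\lesssim\zeta$. For small $\delta$ this implies

$$\|w^+\|_\omega\le Q^c(\delta+\beta\eta)+\delta^{\gamma/2}\|w\|_\omega.\tag{10}$$

Because $\eta\Omega\le\delta^{2\gamma}$, the condition $\|w\|_\omega\Omega\le\delta^\gamma$ is preserved. Starting from (9) and iterating (10) $I$ times, we obtain $\|w\|_\omega\lesssim\delta+\beta\eta$.

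*Step 3: the forecast.* After time $N\Delta$, as long as $\|w_k\|\le\delta^\gamma$, we have

$$\|w_{k+1}-A_kw_k\|\le\delta+\vartheta\|w_k\|.$$

Apply (5) with the empty list, up to the first violation of this size condition. The resulting bound is $\lesssim\eta e^{\Lambda_m\Delta}\le\delta^{2\gamma}$, so no violation occurs. Therefore

$$\|w_k\|\lesssim(\delta+\beta\eta)\,\omega_k\qquad(0\le k\le(N+1)\Delta).\tag{11}$$

*Step 4: cycling.* If $N<q$, then (11) is (8) for the next cycle. If $N=q$, the same is true after discarding the first interval, because $G_q(k+\Delta)=G_{q-1}(k)$.

Initially, $x_0$ is within $\delta$ of $g(x_{-1})$, which lies in the range of $\Phi$. The projected initial estimate thus has error $\lesssim\delta$, and Step 3 gives (8) for the first cycle with $\eta\lesssim\delta$.

It follows that $\eta\lesssim\delta$ over any fixed number of regular cycles. Since $G_N(N\Delta)\le(\Lambda_m-\lambda_1)\Delta$, (11) yields (7). If $\chi>0$ and $N=q$, then $Q^c\beta\le1/2$ for small $\delta$. In that case $\eta^+\le Q^c\delta+\eta/2$, which gives a bound uniform in $j$. ∎

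### 4.2 The Same Limit for Bayesian Estimation

Theorem 1 concerns guarantees over all compatible trajectories. We now show that an estimator gains nothing in the exponent by aiming only at the typical one.

Let $X=\mathbb R^n$, and let $\mathcal M$ be invertible on $K$. We use the SRB property in the following form. The law of $x_0$ is a mixture of probability measures $\mu_W$, where:

- $W\subset K$ is an embedded open $C^2$ disc of dimension $p$ and finite volume, tangent to $E_0$ at $\mu_W$-almost every point;
- $\mu_W$ is absolutely continuous with respect to volume on $W$;
- trajectories through $W$ satisfy $\sum_{k\le0}\|x'_k-x_k\|^2\le\kappa_W^2\|x'_0-x_0\|^2$ for some finite $\kappa_W$.

For an SRB measure of a smooth diffeomorphism, the discs are local unstable manifolds [20, 21].

**Theorem 3 (Bayesian lower bound).** *Let Assumptions 1 and 2 and the SRB property hold. Give an estimator the exact model, the law of $x_0$, the $N$ readings, and the full state at every time $k\le0$. Let every observed scalar carry independent Gaussian noise of standard deviation $\delta$. Then, for each $\varepsilon>0$ and uniformly over estimators $\hat x$,*

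$$\mathbb P\Big(\|\hat x-x_T\|\le\delta^\varepsilon\min\big(1,\delta e^{G(T)}\big)\Big)\longrightarrow0.$$

*Proof.* Condition on the sensors and on $W$. Use the extended list, the weight $\omega=e^G$, and

$$R=\delta^{\varepsilon/2}\min(\delta,e^{-G(T)}).$$

Call the event in the theorem *success*. It means that the error is at most $\delta^{\varepsilon/2}R\,\omega_T$. Let $S(x')$ be its probability given $x_0=x'$. Let $B(x,R)\subset W$ be the closed ball for the metric $\max_{0\le k\le T}\|\mathcal M^kx'-\mathcal M^kx\|/\omega_k$.

For almost every $x\in W$ there is $\varrho>0$ with the following property. For $\|w\|<\varrho$, the point $x+w$ lies in $W$ exactly when $w^F=\psi(w^E)$. Here $w^E$ and $w^F$ are the components in $E_0\oplus F_0$, $\psi(0)=0$, and $\|D\psi(w^E)\|\le\|w\|/\varrho$.

Call $x$ *good* if its window is regular and $\varrho\ge1/Q$. The unconditional probability that $x_0$ is good tends to one. Fix a good point $x$.

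*Step 1: coordinates with nearly constant Jacobian.* Put

$$\mathcal N(w)=\big((-n_k(w_k))_k,\ 0,\ -\psi(w_0^E)\big).$$

On the ball $\|w\|_\omega\le3R$ we have $\|D\mathcal N\|\lesssim\delta^{\varepsilon/2}$. Within this ball, trajectories starting on $W$ correspond exactly to those values of $\mathcal L+\mathcal N$ whose defects and $F_0$-component vanish. The remaining $p$ entries define a map on $B(x,3R)$:

$$\Psi=\Big(\big(c_a(w_{s_a})/\omega_{s_a}\big)_{a\le\ell},\ \text{coordinates }\ell+1,\dots,p\text{ of }w_0\Big).$$

We have $|\Psi|\lesssim R$. By Corollary 1(iii), $\Psi$ is injective and $\Psi(B(x,R))$ contains a cube of side $\gtrsim R$.

The space of sequences has dimension $n(T+1)=O(L)$. Hence, uniformly on the ball,

$$\det(\mathcal L+D\mathcal N)=\det\mathcal L\cdot\det(\mathrm{Id}+\mathcal L^{-1}D\mathcal N)=(1+o(1))\det\mathcal L.$$

Change variables from $w$ to $w_0^E$, $w_0^F-\psi(w_0^E)$ and the nonlinear defects. This change is triangular and has constant Jacobian. In the new variables, $\mathcal L+\mathcal N$ leaves the last two groups unchanged. The Jacobian of $\Psi$ with respect to $w_0^E$ is therefore constant up to a factor $1+o(1)$.

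Since $D\psi$ is small, $\Psi$ carries volume on $B(x,3R)$ to a constant multiple of Lebesgue measure on its image, up to a factor of two.

*Step 2: success is rare in each ball.* Let $Z$ consist of the observed past and the omitted readings. For $x'\in B(x,3R)$, the means of $Z$ under $x'$ and $x$ differ by $\lesssim(1+\kappa_W)R$ in $\ell^2$, by (6) and the SRB property. The two Gaussian laws are thus within total variation $\lesssim(1+\kappa_W)\delta^{\varepsilon/2}$. At this cost we may draw $Z$ from its law under $x$.

Now fix $Z$ and the noise in the listed readings. The estimate is then a function of $\Psi_2,\dots,\Psi_\ell$. Success confines $\Psi_1$ to an interval of length $\lesssim\delta^{\varepsilon/2}R$ determined by these values. Fubini's theorem and Step 1 give

$$\int_{B(x,3R)}S\,d\mathrm{vol}\lesssim(1+\kappa_W)\,\delta^{\varepsilon/2}\,\mathrm{vol}\,B(x,R).$$

*Step 3: covering.* Take a maximal family of good points with pairwise distances greater than $3R$. Their balls of radius $R$ are disjoint, and their balls of radius $3R$ cover the good points. Summing gives

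$$\int_{\text{good}}S\,d\mathrm{vol}\lesssim(1+\kappa_W)\,\delta^{\varepsilon/2}\,\mathrm{vol}\,W\longrightarrow0,$$

uniformly over estimators and sensors. Since $0\le S\le1$ and $\mu_W$ is absolutely continuous, the corresponding integral against $\mu_W$ also tends to zero uniformly. Dominated convergence over $W$ completes the proof. ∎

A fixed number of these Gaussian errors are all below $L\delta$ with probability tending to one. Theorem 2 therefore applies in the same setting. Algorithm 1, using only the ROM, has the same error exponent as the best estimator that knows the full-order model.

### 4.3 Consequences for the Assimilation Parameters

**Corollary 2 (Critical observation interval).** *Let Assumptions 1–3 hold. Let the tolerance be $\tau=\delta^b$ with $0<b<1$, and put*

$$\Delta_*=\frac{\log(\tau/\delta)}{\lambda_1^++\lambda^+_{m+1}+\lambda^+_{2m+1}+\cdots}.$$

*Suppose $\Delta/\Delta_*\to\theta\in(0,\infty)$. The following hold with probability tending to one.*

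*(i) If $\theta<1$, Algorithm 1 keeps the error below $\tau$ throughout any fixed number of cycles.*

*(ii) If $\theta>1$ and $N\ge q-1$ is fixed, no method can guarantee error $\tau$ for the forecast at time $(N+1)\Delta$. In the setting of Theorem 3, the actual error of any estimator exceeds $\tau$.*

*Proof.* For (i), apply Theorem 2 with $\chi=0$ and $\gamma=\min(\alpha,b/3)$. For (ii), $G(T)=\Lambda_m\Delta$, so $\min(1,\delta e^{G(T)})/\tau$ is at least a positive power of $1/\delta$. Apply Theorems 1(ii) and 3. ∎

**Remark 2 (Number of sensors).** Full-state observation has exponent $\lambda_1$, by the case $N=0$. Generic sparse sensors match it exactly when $m$ is at least the number of positive exponents, whatever the ROM dimension. Fewer sensors still work, with a shorter interval. For one sensor, $\Lambda_1$ is the sum of the positive exponents.

**Remark 3 (Window length).** If $\lambda_{Nm+1}>0$, Theorem 1 gives $\mathcal E_\Delta\gtrsim\delta e^{\lambda_{Nm+1}\Delta}$. Such a window cannot guarantee its successor a background as accurate as the one it received. Theorem 2 shows that $q$ readings suffice.

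The window $q\Delta$ can exceed the free forecast horizon $L/\lambda_1$. This happens when $q\lambda_1>\Lambda_m$ and $\Delta$ is close to $L/\Lambda_m$. The Grönwall factor in [1] is then larger than $1/\delta$, yet the correction remains optimal. The ROM therefore need not be able to forecast across its own correction window.

**Remark 4 (Indefinite operation).** The number of cycles in Corollary 2(i) is arbitrary, so it may tend to infinity sufficiently slowly. Suppose the state is re-initialized after each such block. By stationarity, the expected fraction of time with error above $\tau$ tends to zero. So does the fraction of cycles that use a re-initialization.

## 5. Conclusion

For a chaotic system with generic sensors, the trade-off between model defect, sensor count, observation interval and forecast tolerance is governed by the sum of every $m$-th positive Lyapunov exponent. The resulting limit applies to every estimation method. Windowed 4D-Var attains it without retraining the ROM or carrying a covariance between cycles.

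The results are asymptotic in $\delta$, and the factor $\delta^{o(1)}$ is not quantified. They start from an accurate initial state. Rare irregular windows may cause the algorithm to lose the trajectory, and we do not prove recovery without re-initialization. The Bayesian bound is proved only in finite dimension. Finally, Section 3.3 shows that exceptional placements can improve on the generic exponent, and the best exponent over all fixed placements remains to be determined.
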